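# A Lossless Chasm at Depth Four for Algebraic Reconstruction of Multilinear Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhargava, Saraf and Volkovich asked whether multilinear depth-4 circuits of large top fan-in can be reconstructed efficiently. They noted that a polynomial-time algorithm would give a subexponential-time algorithm for syntactically multilinear circuits.

We show that the depth-4 problem is complete, with only polynomial loss. We work over an algebraically closed field of characteristic zero, with randomized algebraic algorithms (unit-cost arithmetic, zero tests and root finding) that may output any arithmetic circuit. In this model, multilinear depth-4 circuits can be reconstructed in polynomial time **if and only if** every multilinear polynomial can be reconstructed in time polynomial in its *general* circuit size. Either statement gives polynomial time for all polynomials of bounded individual degree, and quasi-polynomial time for all of VP.

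For arbitrary algorithms over finite fields we prove a weaker implication. A polynomial-time learner for multilinear depth-4 circuits yields a learner for general circuits that runs in polynomial time for logarithmic degree, and in quasi-polynomial time for polynomial degree. Here the output is a Boolean circuit, the characteristic exceeds the degree, queries may come from an extension field, and the field size counts as a parameter.

## 1 Introduction

In the reconstruction problem we may evaluate an unknown polynomial $f$ at points of our choice. We are promised that $f$ has a small circuit from some class, and we must find a circuit for $f$. An algorithm is *proper* if its output stays in the class. The algorithms in this paper may be improper.

Most worst-case algorithms for circuits of depth three or four need a small top fan-in. A case in point is the class of multilinear $\Sigma\Pi\Sigma\Pi$ circuits

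$$f=\sum_{i=1}^{k}\prod_{j}P_{ij},$$

where the $P_{ij}$ are sparse multilinear polynomials and the factors of each product use disjoint variables. Gupta, Kayal and Lokam [GKL12] handled $k=2$. Bhargava, Saraf and Volkovich [BSV19] handled every constant $k$, in time quasi-polynomial in the circuit size and the field size, and asked what happens when $k$ grows.

They expected polynomial dependence on $k$ to be difficult, because of depth reduction [AV08, Koi12, Tav13, KOS19]. A syntactically multilinear circuit of polynomial size in $n$ variables has a multilinear depth-4 circuit of size $2^{\tilde O(\sqrt n)}$. A polynomial-time algorithm at depth four would therefore learn such circuits in subexponential time.

This evidence has two gaps. It concerns only subexponential time. It also misses multilinear polynomials whose small circuits create higher powers and later cancel them, since these are not known to have small multilinear circuits. One could thus hope that multilinear depth four is easy while general circuits are hard. We show that, for algebraic algorithms and multilinear polynomials, the two problems stand or fall together.

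### 1.1 Our Results

An *algebraic algorithm* handles field elements only through arithmetic, zero tests and univariate root finding, each at unit cost, and may toss coins (see Section 3.2). Circuit size always counts the variables, so $s\ge n$.

**Theorem 1.** *Let $\mathbb F$ be algebraically closed of characteristic zero. The following statements about algebraic algorithms are equivalent.*

- **(a)** *Given $s$ and black-box access to a multilinear $\Sigma\Pi\Sigma\Pi$ circuit of size $s$, one can find an equivalent arithmetic circuit in time $\mathrm{poly}(s)$.*
- **(b)** *Given $s$ and black-box access to a multilinear polynomial computed by an arbitrary circuit of size $s$, one can find a circuit for it in time $\mathrm{poly}(s)$.*
- **(c)** *For some $\varepsilon>0$ and all large $N$: given all $N$ coefficients of a set-multilinear polynomial that has a multilinear $\Sigma\Pi\Sigma\Pi$ circuit of size $N^{\varepsilon}$, one can find in time $\mathrm{poly}(N)$ a circuit for it with at most $N-1$ constants.*

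*If they hold, then an $n$-variate polynomial of circuit size $s$, degree $d$ and individual degree $r$ can be reconstructed in time $s^{O(r)}$, and also in time $(nd)^{O(\log s)}$.*

**Remark 1.1.** We do not decide whether these statements are true. Read as a hardness result, the theorem transfers any superpolynomial lower bound for (b) to multilinear depth four. Read as an algorithmic result, it says that saving one constant over the trivial representation is enough.

The proof of Theorem 1 uses the sequence of field operations that the given algorithm performs. Our second result needs only its input-output behavior. It therefore also covers algorithms that enumerate field elements, as the algorithm of [BSV19] does.

**Theorem 2.** *Suppose that a randomized algorithm, for every finite field $\mathbb F$, learns multilinear $\Sigma\Pi\Sigma\Pi$ circuits of size $s$ in time $\mathrm{poly}(s,|\mathbb F|)$. Here learning means producing, with probability at least $2/3$, a Boolean circuit that evaluates the polynomial on all of $\mathbb F^n$.*

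*Then, over finite fields of characteristic greater than $d$, polynomials of degree $d$ computed by arbitrary circuits of size $s$ can be learned, with queries from an extension field, in time*

$$\min\Big\{2^{O(d)}\cdot\mathrm{poly}(s,|\mathbb F|),\;\; 2^{O(\log^2(sd|\mathbb F|))}\Big\}.$$

### 1.2 Related Work

Work since [BSV19] has treated multilinear depth-3 circuits of small top fan-in [BSV21, PSV24], general depth-3 circuits of constant top fan-in [SSV25], and sums of high powers [ST26, KST26]. Garg, Kayal and Saha [GKS20] turn lower-bound methods into learning algorithms under non-degeneracy conditions. We know of no earlier reduction with polynomial loss from reconstruction of general circuits to reconstruction at constant depth.

The closest results concern identity testing. Polynomial-size hitting sets at depth four give quasi-polynomial hitting sets for VP [AV08]. Slightly non-trivial hitting sets for general circuits in few variables can be bootstrapped [AGS19, KST19], and saving one point suffices [GKSS19]. From Guo, Kumar, Saptharishi and Solomon [GKSS19] we borrow the idea of building a circuit by solving a nonlinear differential equation in power series. They in turn relate it to Kopparty's decoding of multiplicity codes [Kop15]. Their argument keeps all derivatives up to some order, which is affordable for a constant number of variables. Our main task is to make do with polynomially many derivatives in $n$ variables.

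In the Boolean setting, natural properties yield learning algorithms [CIKK16], and weak learners can be sped up [OS17]. Theorem 2 follows their plan of passing from a distinguisher to a predictor. Their Nisan–Wigderson generator is not known to produce coefficient vectors of small arithmetic circuits, so we use tensors of derivatives instead.

**Hardness Results.** Finding optimal set-multilinear depth-3 circuits is NP-hard [Hås90], but this does not constrain improper algorithms. Efficient learning implies circuit lower bounds [FK09]. The cryptographic hardness result of [KS09] concerns PAC learning without queries. None of these settles statement (a).

### 1.3 Organization

Section 2 outlines the proof and Section 3 collects tools. Section 4 gives the depth reduction that we need. Section 5 proves Theorem 1 and Section 6 proves Theorem 2. Section 7 lists open questions.

## 2 Overview of Proof

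We never apply depth reduction to $f$. We apply it to polynomial-size tables of derivatives of $f$.

Choose a random point $a$ and random directions $e_{j,i}$. For $v\in[n]^m$, consider the tensor with entries

$$\partial_{e_{1,w_1}}\cdots\partial_{e_{m,w_m}}f(a),\qquad 1\le w_j\le v_j .$$

It has $N=v_1\cdots v_m$ entries and a set-multilinear circuit of size $\mathrm{poly}(s,2^m)$. Once $N$ is a large enough power of this size, the tensor has a depth-4 circuit of size $N^\varepsilon$, and the assumed algorithm compresses it.

The operations performed during compression give an equation satisfied by the tensor. The equation is nonsingular, because the identity map on $N$ coordinates cannot factor through $N-1$ constants. We hide the basis from the algorithm, so the equation can be solved for the *corner* entry $w=v$.

### 2.1 The case of logarithmic degree

Every derivative for which $v_1\cdots v_m$ is large is now a function of derivatives with a smaller product. Call the remaining derivatives *light*. Their indices form a hyperbolic cross, as in sparse-grid interpolation [Smo63], and there are only $\mathrm{poly}(s,2^m)$ of them.

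The gradient of a light derivative of order $m$ is a known function of the light derivatives of order $m+1$. Integrating these relations gives the Taylor polynomial of degree $m$ in time $\mathrm{poly}(s,2^m)$.

### 2.2 The case of general degree

To go beyond logarithmic degree we must express the light derivatives of some order $L=O(\log s)$ through those of lower order. This is where multilinearity enters.

An ambiguity at order $L$ is a multilinear form $g$ of degree $L$. The relations at a smaller order $\ell$ confine the degree-$\ell$ derivatives of $g$ to a space of dimension $2^{O(\ell)}$. A nonzero multilinear form has at least $\binom L\ell$ independent derivatives of that degree. So $g=0$ when $L/\ell$ is a large constant. We obtain a closed differential system of polynomial size, and its power series solution is a circuit for $f$.

For Theorem 2 no equation is available, and we predict the corner by a hybrid argument. The closing step uses Jacobians and does not carry over. This is why Theorem 2 is weaker.

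## 3 Preliminaries

Circuits are division-free and have constants only at their leaves. The size of a circuit is its number of wires plus its number of variables. Logarithms are to base 2, and $s\ge n\ge2$.

### 3.1 Partial Derivatives

For a vector $e$, write $\partial_e=\sum_i e_i\,\partial/\partial x_i$.

**Fact 3.1.** *Let $\deg f\le d$, and let the characteristic be zero or greater than $d$. Then $\partial_{e_1}\cdots\partial_{e_m}f(b)$ is an explicit linear combination of at most $2^m(d+1)$ values of $f$.*

For $m\le d$ this follows from $m!\,\partial_{e_1}\cdots\partial_{e_m}=\sum_{I\subseteq[m]}(-1)^{m-|I|}(\sum_{j\in I}\partial_{e_j})^m$ and interpolation along lines. For $m>d$ the derivative is zero.

The next two lemmas are standard. Similar statements appear in [FGS18].

**Lemma 3.2.** *In characteristic zero, let $g\neq0$ be a form of degree $L$ and individual degree at most $r$, where $r$ divides $L$. For $\ell\le L$, the polynomials $\partial_y^{L-\ell}g$, as $y$ varies, span a space of dimension at least $\binom{L/r}{\ell}$.*

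*Proof.* By polarization, the span contains every partial derivative of order $L-\ell$. Let $\mu$ be the leading monomial of $g$. If $\nu$ has degree $\ell$ and divides $\mu$, then the derivative of $g$ with respect to $\mu/\nu$ has leading monomial $\nu$. Finally, $\mu$ involves at least $L/r$ variables. ∎

For a tuple $v$ of positive integers, put $|v|=\prod_jv_j$.

**Lemma 3.3.** *At most $2^mX^2$ tuples $v$ of length $m$ satisfy $|v|\le X$.*

*Proof.* Their number is at most $\sum_v(X/|v|)^2=X^2(\pi^2/6)^m$. ∎

### 3.2 Algebraic Algorithms

Here $\mathbb F$ is algebraically closed of characteristic zero. An algebraic algorithm is a randomized Turing machine with additional registers for field elements and finitely many built-in constants. In one step it may perform an arithmetic operation, test a register for zero, query the black box, or obtain a root of a monic polynomial whose coefficients are in registers. Each division is preceded by a zero test. The constants of the output circuit are read from registers. For at least $2/3$ of the coin sequences, the output must be correct whichever roots are returned.

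Let $\mathbb K$ be the algebraic closure of $\mathbb F(\xi)$, where $\xi$ is a tuple of indeterminates. For each input format, the guarantee in (c) is a first-order statement over $\mathbb F$. It therefore also holds over $\mathbb K$, since an extension of algebraically closed fields is elementary. We design our algorithm over $\mathbb K$ and then replace $\xi$ by random integers.

**Lemma 3.4.** *Let $\mathcal B$ be an algebraic algorithm without coins, with extra inputs $\xi_1,\dots,\xi_M$ and black-box access to $f\in\mathbb F[x_1,\dots,x_n]$ of degree at most $d$. Suppose that every run over $\mathbb K$ outputs a circuit for $f$ within $T\ge M+n$ steps. If the $\xi_i$ are replaced by random integers of $\mathrm{poly}(T,d)$ bits, then with probability at least $0.9$ every run over $\mathbb F$ does the same.*

*Proof.* Fix one of the at most $2^T$ patterns of test outcomes in the first $T$ steps. Introduce unknowns for $\xi$, for all computed values, and for the inverses of the values that test nonzero. If the pattern ends with an output, add unknowns for a point $x$, for the gate values at $x$, and for the inverse of the difference between the output and $f(x)$.

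The failing runs with this pattern are then described by a variety in $\mathrm{poly}(T)$ unknowns, with equations of degree $O(T+d)$. Its degree is $2^{\mathrm{poly}(T,d)}$ by Bézout's inequality [Hei83]. Its projection to the $\xi$ coordinates is not dense, since otherwise there would be a failing run over $\mathbb K$. So the projection lies in a hypersurface of degree $2^{\mathrm{poly}(T,d)}$. Apply the Schwartz–Zippel lemma to the union of these hypersurfaces. ∎

### 3.3 Implicit Maps

**Definition 3.5.** An *implicit map* consists of:

- a circuit over $\mathbb K$ for a system $Q(p,u)$ with as many equations as unknowns $u$;
- a base point $(p^*,u^*)$ at which $Q=0$ and $J=\partial Q/\partial u$ is invertible;
- a list of coordinates of $u$, called the outputs.

Its size is the size of the circuit.

Let $p$ be a vector of power series in variables $z$, with constant term $p^*$ and coefficients in a commutative $\mathbb K$-algebra. There is a unique series $u$ with constant term $u^*$ such that $Q(p,u)=0$. It is given by

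$$[z^\alpha]u=-J^{-1}\,[z^\alpha]\,Q(p,u_{<\alpha})\qquad(\alpha\ne0), \tag{1}$$

where $u_{<\alpha}$ keeps the terms whose monomials properly divide $z^\alpha$. We write $\varphi(p)$ for the outputs. Formula (1) uses only the coefficients of $p$ at divisors of $z^\alpha$. Its cost is polynomial in the size and in the number of these divisors. The Jacobian of $\varphi$ at $p^*$ is computed by linear algebra.

**Lemma 3.6.** *The following constructions take polynomial time.*

1. *Circuits are implicit maps. Implicit maps with matching base points can be composed, with size linear in the sum of their sizes.*
2. *If $\varphi$ is an implicit map of size $S$, then the map from $(p_0,\dots,p_b)$ to the coefficients of $\varphi(\sum_i p_i\tau^i)\bmod\tau^{b+1}$ is an implicit map of size $O((b+1)^2S)$, at any base point with $p_0=p^*$.*
3. *Let $E(p,q)$ be an implicit map with $E(p^*,q^*)=0$, such that $\partial E/\partial q$ is injective there. Then there is an implicit map $\varphi$, of size linear in that of $E$, such that $E(p,q)=0$ implies $q=\varphi(p)$ for all series $p,q$ with constant terms $p^*,q^*$.*

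*Proof.* For 1, concatenate the systems. For 2, expand $Q$ in powers of $\tau$ and compute the base point by (1). In both cases the Jacobian is block triangular with invertible diagonal blocks.

For 3, select outputs of $E$ whose Jacobian in $q$ is square and invertible. Add the equations saying that these outputs vanish, and treat $q$ as further unknowns. The selected Jacobian is the Schur complement of $J$ in the Jacobian of the new system, which is therefore invertible. The implication follows from the uniqueness in (1). ∎

## 4 Depth-4 Multilinear Circuits

This section holds over every field.

**Definition 4.1.** A *multilinear $\Sigma\Pi\Sigma\Pi$ circuit* is a sum of any number of products. The factors of each product are multilinear polynomials on disjoint sets of variables, written as sums of monomials.

**Definition 4.2.** Let $y_1,\dots,y_m$ be blocks of variables, with $v_j$ variables in block $j$. A *tensor of shape $v$*, or set-multilinear polynomial, is a polynomial that is a linear form in each block. Its $|v|$ coefficients are its *entries*, indexed by the tuples $w\le v$. The entry at $v$ is its *corner*. A tensor is *$S$-easy* if it is the set-multilinear part of a polynomial of circuit size at most $S$.

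The next lemma uses set-multilinearization [NW97] and gate quotients [VSBR83]. Because the blocks have different sizes, we cut the circuit by the number of possible monomials instead of by degree.

**Lemma 4.3.** *For every $\varepsilon>0$ there is a constant $c$ such that every $S$-easy tensor with $m$ blocks and $N\ge(S2^m)^c$ entries has a multilinear $\Sigma\Pi\Sigma\Pi$ circuit of size at most $N^\varepsilon$.*

*Proof.* Make all fan-ins two. For each gate and each $I\subseteq[m]$, compute the part of the gate's polynomial that is linear in each block of $I$ and free of the other blocks. This gives a circuit for the tensor of size $S'=O(3^mS)$, in which every gate has a type $I$. Sums combine equal types, and products combine disjoint types. The *volume* of a gate is $\prod_{j\in I}v_j$.

Let $\rho=\lceil4/\varepsilon\rceil$ and $B=N^{1/\rho}$. For $c\ge\rho$ we have $B\ge S\ge v_j$ for all $j$. Let $\mathcal G$ be the set of gates with volume in $(B,B^2]$. For each gate $u$ of volume greater than $B$, we define polynomials $[u:g]$ such that

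$$u=\sum_{g\in\mathcal G}g\cdot[u:g].$$

If $u\in\mathcal G$, let $[u:u]=1$ and let the other quotients be $0$. Otherwise $u$ has volume greater than $B^2$ and is not a leaf. If $u=u_1+u_2$, let $[u:g]=[u_1:g]+[u_2:g]$. If $u=u_1u_2$, one child, say $u_1$, has volume greater than $B$, and we let $[u:g]=[u_1:g]\,u_2$.

By induction, a nonzero $[u:g]$ is set-multilinear in the blocks of $u$ that are not blocks of $g$. It has a circuit of the same kind, larger by at most a constant factor.

Expand the output gate in this way, and repeat on every quotient of volume greater than $B^2$. Each round divides the volume by more than $B$, so there are at most $\rho$ rounds. We obtain $O_\rho(S'^\rho)$ products, each of at most $\rho+1$ variable-disjoint factors. Each factor has at most $B^2\le N^{\varepsilon/2}$ monomials, of degree at most $m$. For large $c$ the total size is at most $N^\varepsilon$. ∎

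**Observation 4.4.** *Let $f$ have circuit size $s$. For any point $b$ and directions $e_{j,i}$, the tensor of shape $v$ with entries $\partial_{e_{1,w_1}}\cdots\partial_{e_{m,w_m}}f(b)$ is $O(s+n\sum_jv_j)$-easy.*

Indeed, it is the set-multilinear part of $f(b+\sum_{j,i}y_{j,i}e_{j,i})$. We call it a *derivative tensor* of $f$.

## 5 The Reconstruction Algorithm

In Theorem 1, (b) trivially implies (a). If (a) holds with time $s^c$, then (c) holds with $\varepsilon=1/(2c)$: run the algorithm, answering its queries from the list of coefficients. Its output has at most $\sqrt N$ constants. It remains to derive the running times from (c), since $r=1$ gives (b).

Let $\mathcal A$ be the algorithm in (c). By Lemma 4.3 and Observation 4.4, there is an integer $C$ such that $\mathcal A$ applies to every derivative tensor of $f$ of shape $v\in[n]^m$ with

$$|v|\ge\Theta_m:=(s2^m)^C .$$

We work over $\mathbb K$. Let $a$ and $e_{j,i}$, for $i\in[n]$, be vectors of fresh indeterminates. For each $j$, the vectors $e_{j,1},\dots,e_{j,n}$ form a basis of $\mathbb K^n$. With $t=(t_1,\dots,t_n)$, put

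$$D_v=\partial_{e_{1,v_1}}\cdots\partial_{e_{m,v_m}},\qquad f_v(t)=D_vf(a+t),$$

$$\mathcal L_m=\{v\in[n]^m:|v|<\Theta_m\},\qquad P_m(t)=(f_v(t))_{v\in\mathcal L_m}.$$

Thus $P_m$ lists the light derivatives of order $m$, and $P_0=f(a+t)$. We write $\nabla$ for the Jacobian with respect to $t$.

> **Algorithm 1: Reconstruct.**
>
> **Input:** $n,s,r$ and black-box access to $f$.
>
> 1. Set $\ell=\lceil\log s\rceil$, $L=2^{4C+2}r\ell$ and $d=rn$.
> 2. Compute $P_0(0),\dots,P_L(0)$ by Fact 3.1.
> 3. For each $m<L$, find an implicit map $A_m$ with $\nabla P_m=A_m(P_{m+1})$ (Lemma 5.3).
> 4. Find an implicit map $\Psi$ with $P_L=\Psi(P_0,\dots,P_{L-1})$ (Lemma 5.5).
> 5. Output a circuit that solves the resulting differential system to order $d$.

**Theorem 5.1.** *Assume (c). Let $f$ have $n$ variables, circuit size at most $s$, degree at most $d$ and individual degree at most $r$. Given these parameters and black-box access to $f$, an algebraic algorithm finds a circuit for $f$ in time*

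$$\min\big\{s^{O(r)},\;2^{O(d)}\mathrm{poly}(s),\;(nd)^{O(\log s)}\big\}.$$

*Proof.* Let $P=(P_0,\dots,P_{L-1})$. Steps 3 and 4 give an implicit map $A$ of size $\mathrm{poly}(s,2^L)=s^{O(r)}$ with $\nabla P=A(P)$.

Let $x$ be a vector of variables and put $Y(\tau)=P(\tau x)$. Then $Y'=A(Y)x$, so

$$[\tau^{i+1}]Y=\frac1{i+1}\big([\tau^i]A(Y)\big)\,x .$$

The constant term of $Y$ is known. By (1), each further coefficient, together with the matching coefficients of the auxiliary unknowns, is obtained from the earlier ones by adding $\mathrm{poly}(s,2^L,d)$ gates. The first coordinate of $\sum_{i\le d}[\tau^i]Y$ is $f(a+x)$. Shifting $x$ gives a circuit for $f$.

The only coins are those of $\mathcal A$. The inputs on which we call $\mathcal A$ are determined by $f$ and the indeterminates, and each answer is checked (see Algorithm 2). We repeat each call logarithmically many times. Then, for at least $0.9$ of the coin sequences, all calls succeed under every choice of roots. Applying Lemma 3.4 to each such sequence gives an algorithm over $\mathbb F$ with success probability above $2/3$. This proves the first bound.

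For the second bound take $L=d+1$. Then $P_L=0$, and Step 4 is unnecessary. The third bound is proved in Section 5.4. ∎

### 5.1 Predicting a Corner

> **Algorithm 2: Corner.**
>
> **Input:** $v\in[n]^m$ with $N=|v|\ge\Theta_m$.
>
> 1. Take $v_j\times v_j$ matrices $g_j$ of fresh indeterminates, and put $e'_{j,i}=\sum_{i'\le v_j}(g_j)_{i,i'}\,e_{j,i'}$.
> 2. Compute the derivative tensor $h^*$ of $f$ at $a$ in the directions $e'_{j,i}$.
> 3. Run $\mathcal A$ on $h^*$ for its allotted time. Check that the output has fewer than $N$ constants and that its set-multilinear part is $h^*$.
> 4. Convert the recorded run into an implicit map, as described below.

**Lemma 5.2.** *If the check succeeds, then in time $\mathrm{poly}(N,d)$ Algorithm 2 finds an implicit map $\varphi$ of size $\mathrm{poly}(N)$ such that*

$$f_v=\varphi\big((f_w)_{w\le v,\;w\ne v}\big)\quad\text{in }\mathbb K[[t]].$$

*Proof.* Let $\theta^*$ be the list of constants in the output circuit. Let $\Phi(\theta)$ be the set-multilinear part of that circuit when its constants are replaced by $\theta$. We compute $\Phi$ gate by gate, discarding monomials of degree two or more in some block. At most $2^mN\le N^2$ monomials remain. So $\Phi$ has a circuit over $\mathbb Z$ of size $\mathrm{poly}(N)$. The check in Step 3 is the test $\Phi(\theta^*)=h^*$.

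*The run is an implicit map.* Replace the input by variables $h$, and introduce one unknown for each value computed in the run. An arithmetic step gives the obvious equation, with a division $u=u'/u''$ written as $uu''=u'$. Suppose a step returns a root of multiplicity $\mu$ of a polynomial $R$. For this step we use the equation $R^{(\mu-1)}(u)=0$, of which the returned value is a simple root. Zero tests are ignored.

The Jacobian is triangular, with nonzero diagonal at the recorded values. We obtain an implicit map $\Lambda$ with $\Lambda(h^*)=\theta^*$, whose equations have coefficients in $\mathbb F$. Put

$$E(h)=h-\Phi(\Lambda(h)).$$

*The equation holds near $a$.* The derivations $\partial/\partial a_i$ extend uniquely to commuting derivations of $\mathbb K$. Hence $\sigma=\exp(\sum_it_i\,\partial/\partial a_i)$ is an $\mathbb F$-algebra homomorphism from $\mathbb K$ to $\mathbb K[[t]]$. It is the identity modulo $t$, sends $a$ to $a+t$, and fixes the other indeterminates.

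Applying $\sigma$ to the recorded values gives a solution of the system for $\Lambda$ on input $\sigma h^*$. By uniqueness, $\Lambda(\sigma h^*)=\sigma\theta^*$, and so $E(\sigma h^*)=0$. Moreover,

$$\sigma h^*=(g_1\otimes\cdots\otimes g_m)\,(f_w)_{w\le v}.$$

*The equation involves the corner.* The Jacobian of $E$ at $h^*$ is $I-Z$, where $Z$ has rank less than $N$ because $\Lambda$ has fewer than $N$ outputs. Thus $I-Z\ne0$. Its entries lie in the algebraic closure $\mathbb K_0$ of $\mathbb F(a,e')$, since all values in the run do.

The substitution $(e,g)\mapsto(e',g)$ is birational on the directions involved. So the entries of the $g_j$ are algebraically independent over $\mathbb K_0$. The derivative of $E\circ(g_1\otimes\cdots\otimes g_m)$ with respect to the corner is $(I-Z)\gamma$, where $\gamma$ is the tensor product of the last columns of the $g_j$. The entries of $\gamma$ are distinct monomials in the entries of the $g_j$, so $(I-Z)\gamma\neq0$. Lemma 3.6(3) now gives $\varphi$. ∎

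### 5.2 Light Derivatives

**Lemma 5.3.** *In time $\mathrm{poly}(s,2^m,d)$ we can find a matrix-valued implicit map $A_m$ of size $\mathrm{poly}(s,2^m)$ with $\nabla P_m=A_m(P_{m+1})$.*

*Proof.* Let $\mathcal M=\{v\in[n]^{m+1}:|v|<n\Theta_{m+1}\}$. By Lemma 3.3, this set has size $\mathrm{poly}(s,2^m)$. Apply Lemma 5.2 to every $v\in\mathcal M\setminus\mathcal L_{m+1}$. If $w\le v$ and $w\neq v$, then $w\in\mathcal M$ and $|w|<|v|$. Composing the maps in order of increasing $|v|$ therefore computes $(f_v)_{v\in\mathcal M}$ from $P_{m+1}$. Each map is used once, so the sizes add.

For $v\in\mathcal L_m$ and $i\in[n]$, the tuple $(v,i)$ lies in $\mathcal M$, and $f_{(v,i)}=\partial_{e_{m+1,i}}f_v$. The vectors $e_{m+1,i}$ form a basis, so these derivatives determine $\nabla f_v$ linearly. ∎

In what follows, $p_j$ is a vector of variables indexed by $\mathcal L_j$, with base point $p_j^*=P_j(0)$.

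**Lemma 5.4.** *For $m\le L$ there is a polynomial $G_m(p_0,\dots,p_m;x)$ of degree at most $m$ in $x$, whose coefficients are power series in $p-p^*$, with the following properties.*

1. *$G_m(P_0,\dots,P_m;x)=\sum_{i\le m}\partial_x^if(a+t)/i!$.*
2. *Only the part of degree exactly $m$ in $x$ depends on $p_m$.*
3. *For each $x\in\mathbb K^n$, the map $p\mapsto G_m(p;x)$ is an implicit map, constructible from $A_0,\dots,A_{m-1}$ in time $\mathrm{poly}(s,2^m)$.*

*Proof.* Put $Y_m=p_m$. For $j=m-1,\dots,0$, let

$$Y_j(\tau)=p_j+\int_0^\tau A_j(Y_{j+1})\,x\;d\tau,$$

truncated to degree $m-j$ in $\tau$. Define $G_m=Y_0(1)$.

Downward induction on $j$ shows three things. The coefficient of $\tau^i$ in $Y_j$ is homogeneous of degree $i$ in $x$. Only the coefficient of $\tau^{m-j}$ depends on $p_m$. If $p=(P_0(t),\dots,P_m(t))$, then $Y_j\equiv P_j(t+\tau x)\pmod{\tau^{m-j+1}}$, by Lemma 5.3.

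These give properties 1 and 2. For property 3, apply Lemma 3.6(2) once to each $A_j$ and compose. ∎

### 5.3 Closing the System

**Lemma 5.5.** *Let $f$ have individual degree at most $r$, and let $\ell,L$ be as in Algorithm 1. From $A_0,\dots,A_{L-1}$ we can find, in time $s^{O(r)}$, an implicit map $\Psi$ with $P_L=\Psi(P_0,\dots,P_{L-1})$.*

*Proof.* Write $G(\cdot)=G_L(p_0,\dots,p_L;\cdot)$. Consider the following equations in $p$, for $x,y\in\mathbb K^n$:

$$D_vG(0)=(p_L)_v\qquad(v\in\mathcal L_L), \tag{2}$$

$$\frac{\partial^{r+1}G}{\partial x_i^{r+1}}(x)=0\qquad(i\in[n]), \tag{3}$$

$$[\tau^{L-\ell}]\left(\sum_{i\le\ell}\frac{(\partial_x^iG)(\tau y)}{i!}-G_\ell\Big(\big(D_vG(\tau y)\big)_{v\in\mathcal L_0\cup\dots\cup\mathcal L_\ell};\,x\Big)\right)=0. \tag{4}$$

They involve derivatives of $G$ of order at most $L$. By Fact 3.1 and Lemmas 5.4 and 3.6, for fixed $x,y$ they are given by implicit maps of size $\mathrm{poly}(s,2^L)$.

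*The equations hold at $p=(P_0,\dots,P_L)$.* There $G$ is the Taylor polynomial of $f$ of degree $L$ at $a+t$, which gives (2) and (3). Modulo $\tau^{L-\ell+1}$, the derivatives of $G$ of order at most $\ell$ at $\tau y$ agree with those of $f$ at $a+t+\tau y$. So (4) follows from Lemma 5.4(1) for $m=\ell$, with $t+\tau y$ in place of $t$.

*The equations determine $p_L$ to first order.* Vary $p_L$ in a direction $\delta$ at the base point, and let $g$ be the resulting first-order variation of $G$. By Lemma 5.4(2), $g$ is a form of degree $L$. Suppose that the variations of all the equations vanish, for all $x$ and $y$.

By (2), $\delta_v=D_vg$ for every $v\in\mathcal L_L$. By (3), $g$ has individual degree at most $r$. A derivative of $g$ of order $i$, evaluated at $\tau y$, is a multiple of $\tau^{L-i}$. So only derivatives of order exactly $\ell$ contribute to the variation of (4), which reads

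$$\frac{(\partial_x^\ell g)(y)}{\ell!}=\sum_{v\in\mathcal L_\ell}D_vg(y)\cdot\frac{\partial G_\ell}{\partial(p_\ell)_v}(p^*;x).$$

The left side is the part of $g(x+y)$ of degree $\ell$ in $x$, which equals $(\partial_y^{L-\ell}g)(x)/(L-\ell)!$. Hence all the polynomials $\partial_y^{L-\ell}g$ lie in a space of dimension at most

$$|\mathcal L_\ell|\le2^\ell(s2^\ell)^{2C}\le2^{(4C+1)\ell}.$$

If $g\neq0$, then by Lemma 3.2 they span a space of dimension at least

$$\binom{L/r}{\ell}\ge\Big(\frac{L}{r\ell}\Big)^\ell=2^{(4C+2)\ell}.$$

Therefore $g=0$, and so $\delta=0$.

*Few equations suffice.* Start with (2), and add (3) and (4) for one pair $(x,y)$ of fresh indeterminate vectors at a time. The current kernel of the Jacobian in $p_L$ is defined over the algebraic closure of the field generated by the indeterminates used so far. Take a nonzero kernel vector over that field, if there is one. By the previous step it violates (3) or (4), to first order, as a polynomial identity in $x,y$. So it violates that equation at the next pair, and the kernel shrinks.

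After $|\mathcal L_L|$ pairs the kernel is zero, and Lemma 3.6(3) gives $\Psi$. ∎

### 5.4 Unbounded Individual Degree

We prove the third bound of Theorem 5.1. Let $\ell=\lceil\log s\rceil$ and $b=4^C$, so that $b^\ell\ge\Theta_\ell$. By adding dummy variables beforehand, we may assume $n\ge b$. Call the directions $e_{j,i}$ with $j\le\ell$ and $i<b$ *anchors*. Let $Y(z,\tau)$ list all partial derivatives of $f$ of order less than $\ell$ at the point

$$a+\sum_{j\le\ell,\;i<b}z_{j,i}\,e_{j,i}+\tau x .$$

Take $v\in[n]^\ell$. If some $v_j<b$, then $D_vf$ at this point is a linear function of $\partial Y/\partial z_{j,v_j}$. Otherwise, apply Lemma 5.2 with shape $(b,\dots,b)$, using the directions $e_{j,1},\dots,e_{j,b-1},e_{j,v_j}$ in block $j$. The corner is $D_vf$, and every other entry involves an anchor.

The operators $D_v$ span all derivatives of order $\ell$. We thus obtain an implicit map $A$ of size $n^{O(\ell)}$ with

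$$\partial Y/\partial\tau=A(Y,\partial Y/\partial z)\,x .$$

The entries of $Y$ have degree at most $d$ in the $O(\ell)$ variables $z,\tau$. We interpolate $Y(z,0)$ from queries. Formula (1) then gives the coefficients of degree $i+1$ in $\tau$ from those of degree at most $i$, at a total cost of $(nd)^{O(\ell)}$ gates. The first coordinate of $Y(0,1)$ is $f(a+x)$. Coins and indeterminates are handled as before. This completes the proofs of Theorem 5.1 and Theorem 1. ∎

## 6 Arbitrary Algorithms over Finite Fields

Assume the hypothesis of Theorem 2. The following lemma replaces Lemma 5.2. Call a random tensor *invariant* if its distribution is unchanged by an invertible linear substitution in any block. A derivative tensor in independent uniform directions is invariant.

**Lemma 6.1.** *There are an integer $C\ge4$ and a randomized algorithm such that the following holds for all large $q$. Let $h$ be an invariant random tensor over $\mathbb F_q$ that is always $q$-easy. Suppose it has $m\le\log q$ blocks and $N\in[q^C,q^{C+1}]$ entries. Given all entries except the corner, the algorithm finds the corner in time $q^{O(1)}$, with probability at least $1-q^{-3C}$.*

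*Proof of Theorem 2.* We build a random table from queries, together with a query-free procedure that computes $f(x)$ from the table with probability at least $2/3$, for each fixed $x$. This suffices: take the majority of $O(n\log|\mathbb F|)$ independent copies, and hard-wire the tables and coins. With high probability the resulting Boolean circuit is correct on all of $\mathbb F^n$.

Fix $x$ and put $g_i=\partial_x^if$. Each $g_i$ has circuit size $O(d^2s)$, and $f(x)=\sum_{i\le d}g_i(0)/i!$. Let $c_1$ be a large constant.

*The first bound.* Let $\mathbb F_q$ be the smallest extension of $\mathbb F$ with $q\ge(sd)^{c_1}2^d$. Choose independent uniform $e_{j,i}\in\mathbb F_q^n$, for $j\le d$ and $i\le n$. Except with probability $2d/q$, they form a basis for every $j$. Define $D_v$ as before. The table holds $D_vf(0)$ for all $v$ of length at most $d$ with $|v|<q^C$.

Suppose we know $D_vg_i(0)$ for all $v$ of length at most $d-i$ with $|v|<q^C$. Using Lemma 6.1 in order of increasing $|v|$, we extend this to $|v|<nq^C$. Expanding $x$ in the appropriate basis then gives $D_vg_{i+1}(0)$ for all $v$ of length at most $d-i-1$ with $|v|<q^C$. The empty tuple gives each $g_i(0)$.

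By Lemma 3.3 there are at most $q^{2C+3}$ predictions. The probability that any of them errs on correct input is at most $1/q$. The time is $q^{O(1)}$.

*The second bound.* Take instead the smallest extension with $q\ge(sd)^{c_1}$. Let $\ell=\lfloor\log q\rfloor$ and $b=2^{C+1}$, so that $q^C\le b^\ell\le q^{C+1}$. Choose independent uniform anchors $e_{j,i}$, for $j\le\ell$ and $i\le b$, and put $U(z)=\sum z_{j,i}e_{j,i}$. Let $Y_i(z)$ list the partial derivatives of $g_i$ of order less than $\ell$ at $U(z)$, as polynomials in $z$. The table holds $Y_0$.

To interpolate $Y_{i+1}$ from $Y_i$, it suffices to evaluate

$$H_i(z,y_1,\dots,y_\ell)=(\partial_{y_1}\cdots\partial_{y_\ell}g_i)(U(z))$$

at $(nd)^{O(\ell)}$ points. This polynomial has total degree at most $d$.

Take $(z,y)$ uniform. Form the derivative tensor of $g_i$ at $U(z)$ with the directions $e_{j,2},\dots,e_{j,b},y_j$ in block $j$. Its corner is $H_i(z,y)$. Every other entry involves an anchor, and is computed from the $z$-derivatives of $Y_i$. For fixed $z$ with $z_{1,1}\ne0$, the unused anchor $e_{1,1}$ makes $U(z)$ independent of all these directions, so the tensor is invariant. Thus Lemma 6.1 returns $H_i(z,y)$ with error at most $2/q$, averaged over the anchors.

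By Markov's inequality, for at least $3/4$ of the choices of anchors this error is at most $8d/q$ for every $i<d$. For such anchors we evaluate $H_i$ at any prescribed point by interpolating from $d+1$ other points on a random line through it [BF90]. This errs with probability at most $8d(d+1)/q\le1/4$. Repetition makes the total error over all evaluations less than $1/12$. The time is $(nd)^{O(\log q)}$. ∎

### 6.1 Predicting a Corner by Sampling

*Proof of Lemma 6.1.* Let $v$ be the shape of $h$, and let $\kappa$ be a constant to be chosen. Call block $j$ *long* if $v_j\ge\kappa+2$, and *short* otherwise. Put $w_j=\lfloor(v_j-\kappa)/2\rfloor$ for long blocks and $w_j=1$ for short ones. Let $C=C_0+\lceil\log(\kappa+3)\rceil$, where $C_0$ is a large constant depending only on the assumed learner. Then

$$M:=|w|\ge N/(\kappa+3)^m\ge q^{C_0}.$$

*A test.* By Lemma 4.3, if $C_0$ is large enough then the learner handles every $O(q^2)$-easy tensor of shape $w$ in at most $\sqrt M$ steps. Given any tensor of this shape, run the learner for that long, and accept if its output reproduces all $M$ entries. Easy tensors are accepted with probability at least $2/3$. There are at most $2^{O(\sqrt M)}$ possible outputs, so a uniform tensor is accepted with probability at most $1/3$.

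*Hybrids.* By invariance, we may assume that $h$ is a fixed $q$-easy form $h_0$ written in uniformly random bases. Condition on the bases of the short blocks. Let $\lambda_j$ be the last vector of the dual basis in block $j$. For long blocks, the $\lambda_j$ are independent uniform nonzero functionals. The $q$ candidates for the corner correspond to the forms

$$h_0+\gamma\,\lambda_1\otimes\cdots\otimes\lambda_m\qquad(\gamma\in\mathbb F_q),$$

and the correct one has $\gamma=0$.

A *frame* $B$ consists of $w_j$ vectors $b_{j,1},\dots,b_{j,w_j}$ in each block. In a short block, the single vector is the last basis vector. Evaluating $h_0$ on a frame gives an $O(q^2)$-easy tensor $h_0[B]$ of shape $w$.

Number the positions of shape $w$ from $1$ to $M$. Let $\pi_i(h')$ be the probability that the test accepts $h'$ after all entries beyond position $i$ are made uniform. For a uniform frame $B$ and a uniform $\eta\neq0$, put

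$$\alpha_i=\mathbb E\,\pi_i(h_0[B]),\qquad\beta_i=\mathbb E\,\pi_i(h_0[B]+\eta\mathbf 1_i),$$

where $\mathbf 1_i$ is the unit tensor at position $i$. We have $\alpha_M\ge2/3$, $\alpha_0\le1/3$ and $\alpha_{i-1}=\alpha_i/q+(1-1/q)\beta_i$. As in Yao's argument [Yao82], some $i$ satisfies $\alpha_i-\beta_i\ge1/(3M)$.

*Sampling without the corner.* Let position $i$ have coordinates $(i_1,\dots,i_m)$. Call a frame *adapted* if, in every long block, $\lambda_j$ is nonzero on $b_{j,i_j}$ and zero on the other vectors. On an adapted frame, candidate $\gamma$ evaluates to

$$h_0[B]+\gamma\eta_B\mathbf 1_i,\qquad\eta_B=\prod_j\lambda_j(b_{j,i_j}).$$

Let $X_{i,\gamma}$ be the average of $\pi_i$ on this tensor over uniform adapted frames. It is a function of $\lambda$. The algorithm can estimate it for each candidate, because $\lambda_j$ is the last coordinate in the given basis.

We claim that $X_{i,\gamma}$ is concentrated around $\mu$, where $\mu=\alpha_i$ if $\gamma=0$ and $\mu=\beta_i$ otherwise. Draw $\lambda$, and then two independent adapted frames $B,B'$. In a long block, each vector is uniform in a set of size at least $q^{v_j-1}$. So the $2w_j$ vectors are linearly dependent with probability at most $2q^{2w_j-v_j}\le2q^{-\kappa}$. The same bound holds for two uniform frames.

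Condition on linear independence in all long blocks. Rescaling $b_{j,i_j}$ or $b'_{j,i_j}$ preserves the distribution, so $\eta_B$ and $\eta_{B'}$ are independent uniform nonzero elements. A change of basis in the long blocks, applied to $\lambda$, $B$ and $B'$ together, preserves the distribution and both these values. It also acts transitively on the independent pairs $(B,B')$. So, given $\eta_B$ and $\eta_{B'}$, the pair $(B,B')$ is uniform among independent pairs.

Hence $(B,\eta_B,B',\eta_{B'})$ is within statistical distance $\Delta=4mq^{-\kappa}$ of four independent uniform objects. This gives $|\mathbb EX_{i,\gamma}-\mu|\le\Delta$ and $|\mathbb EX_{i,\gamma}^2-\mu^2|\le\Delta$, and therefore $\mathbb E(X_{i,\gamma}-\mu)^2\le3\Delta$. By Markov's inequality and a union bound, every $X_{i,\gamma}$ is within $1/(100M)$ of its $\mu$, except with probability

$$qM\cdot3\Delta\cdot(100M)^2\le q^{3C+6-\kappa}.$$

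Since $C$ grows only logarithmically with $\kappa$, we can choose $\kappa\ge6C+7$.

*The decision.* Estimate every $X_{i,\gamma}$ to within $1/(100M)$, with total failure probability at most $q^{-3C-1}$. Output a candidate whose estimate, for some $i$, differs from the estimates of all other candidates by more than $1/(4M)$.

The correct candidate qualifies at a position where $\alpha_i-\beta_i\ge1/(3M)$. No wrong candidate qualifies, because there are at least two of them and their estimates differ by at most $1/(25M)$ at every position. ∎

## 7 Open Questions

We have shown that, for algebraic algorithms in characteristic zero, polynomial-time reconstruction of multilinear depth-4 circuits is equivalent to polynomial-time reconstruction of all multilinear polynomials with small circuits. Several questions remain.

- **Arbitrary algorithms.** Does the equivalence of (a) and (b) hold for Turing machines? The missing piece is a version of Lemma 5.5 that does not use Jacobians.
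- **High individual degree.** Does (a) give polynomial time for all of VP? Our bounds give no saving over interpolation for polynomials of degree $s$ in about $\log s$ variables.
- **Slowly growing top fan-in.** Our reduction uses top fan-in polynomial in the size. Can multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuits be reconstructed in time $c_k\cdot s^{O(1)}$, with an exponent independent of $k$?
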